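# Convexity of the Passivity Region of LTI Systems under State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state-feedback gains that make a continuous-time LTI system strictly passive at an external port form a set that is convex for some systems and nonconvex for others. Assuming that this set is nonempty, we ask exactly when it is convex. With two or more control inputs and arbitrary feedthrough, it is convex if and only if the actuators are matched to the port. Otherwise, two passivating gains have a destabilizing midpoint. With one control input, no feedthrough, and a mild minimality assumption, it is convex for exactly three families of systems, each recognizable by linear algebra. In all these convex cases, the set has an exact description by linear matrix inequalities in the gain itself.

**Keywords:** Passivity, state feedback, convexity, linear matrix inequalities

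## 1. Introduction

Passivity at an external port allows a system to be connected to passive environments that are unknown at design time. When passivity is enforced by state feedback, every further objective has to be pursued within the set of passivating gains, called the passivity region. Gießler et al. (2026) minimize the LQR cost over this region. They show by a two-input example that it can be nonconvex, and therefore replace it by an inscribed polytope. Yet in both of their single-input examples, the strict passivity region is a convex polygon. This paper determines which systems have a convex passivity region.

### 1.1 Literature Review

Whether a passivating feedback exists is a classical question (Sun et al., 1994). Gießler et al. (2026) study the shape of the passivity region and establish unboundedness, path-connectedness, and contractibility. Gießler and Hohmann (2026) avoid the inscribed polytope by a gradient flow on a convex lift. They also identify lines of gains with a common storage function, which we use in Section 3.1. Neither work gives a criterion for convexity.

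A sufficient condition is familiar when the control input is the port input. The equality in the KYP lemma then removes the product of the storage matrix and the gain (Huang et al., 1999). Relatedly, the polynomials that form a strictly positive real ratio with a fixed polynomial are a convex subset of the generally nonconvex stability region (Henrion et al., 2003).

Exact convexity criteria are known for other objects, such as closed-loop maps in decentralized control (Lessard and Lall, 2016) and structured gains after a change of variables (Lee, 2026). Our normal form adapts the completion of squares and the Riccati iteration of $H_\infty$ theory (Doyle et al., 1989; Başar and Bernhard, 1995). It leads to sets resembling the degree-constrained interpolants of Byrnes et al. (2001). We know of no earlier necessary and sufficient condition for convexity of the passivity region.

### 1.2 Contributions

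For a nonempty strict passivity region, we obtain three results.

1. For at least two control inputs, convexity is equivalent to a matching condition (Theorem 3).
2. For one control input, no feedthrough, and under Assumption 2, convexity is equivalent to one of three explicit conditions (Theorem 12). Zeros on the imaginary axis and any relative degree are allowed.
3. Without feedthrough, we give a condition for convexity along rank-one directions, so that a cube of gains can be verified at its vertices without a common storage function. For minimal systems with $p$ port channels and at least $2p+2$ states, the condition is also necessary for rank-one convexity (Theorem 14).

Single-input systems with feedthrough are not classified.

### 1.3 Notation

Interior and closure are denoted by $\operatorname{int}$ and $\operatorname{cl}$. Vectors in $\mathbb C^{p+1}$ are split as $v=(v_0,v_+)$ with $v_0\in\mathbb C$, and $e_0=(1,0)$. With $J=\operatorname{diag}(1,-I_p)$, we write $[v,w]=v^*Jw$ and $q(v)=[v,v]$. The Lorentz cone $\mathbb L=\{v\in\mathbb R^{p+1}\mid v_0\ge\|v_+\|\}$ is self-dual and is generated by $\mathcal N=\{v\in\mathbb L\mid v_0=\|v_+\|=1\}$. A quadratic form, its bilinear form, and its matrix share one symbol.

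## 2. Preliminaries

### 2.1 Passivity

Consider
$$\dot x=Ax+B_uu+B_dd,\qquad y=Cx+Dd, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $d,y\in\mathbb R^p$, where $m,p\ge1$. Let $u=-Kx$ and $A_K=A-B_uK$. A matrix $P\succ0$ is a *certificate* of $K$ if
$$\begin{bmatrix}A_K^\top P+PA_K+N&PB_d-C^\top\\ B_d^\top P-C&-D-D^\top\end{bmatrix}\preceq0 \tag{2}$$
for some $N\succ0$. For $D=0$, this means $A_K^\top P+PA_K\prec0$ and $PB_d=C^\top$. The strict passivity region $\mathcal P^+$ consists of the gains that have a certificate. Setting $N=0$ defines the nonstrict region $\mathcal P$.

Let the columns of $V$ span $\ker(D+D^\top)$. The following facts are taken from Gießler et al. (2026, Prop. 3) and Gießler and Hohmann (2026, Thm. 1 and Lemma 2).

**Lemma 1.** *Let $\mathcal P^+\ne\emptyset$. Being a certificate is equivalent to $PB_dV=C^\top V$ together with strict matrix inequalities that are continuous in $(K,P)$. The pairs $(P^{-1},KP^{-1})$ form a convex set, so $\mathcal P^+$ and the set of all certificates are path-connected. Moreover, $\mathcal P^+$ is open and $\mathcal P^+\subseteq\mathcal P\subseteq\operatorname{cl}(\mathcal P^+)$.*

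### 2.2 Bounded Real and Positive Real Functions

We use the strict bounded real lemma, which requires no minimality (Gahinet and Apkarian, 1994).

**Lemma 2.** *A discrete-time LTI system with state $a$, next state $b$, input $v$, and output $w$ is Schur stable with $H_\infty$ norm less than one if and only if, for some $\Delta\succ0$, the form $a^\top\Delta a-b^\top\Delta b+\|v\|^2-\|w\|^2$ is positive definite in $(a,v)$.*

Two elementary facts are also needed. First, let $f$ be rational with nonnegative real part in the open unit disc. Then every pole $\lambda_1$ of $f$ on the unit circle is simple, and $(1-\lambda/\lambda_1)f(\lambda)$ has a positive limit there. Second,
$$q(v+sw)=q(v)+2[v,w]\operatorname{Re}s+|s|^2q(w)>0 \tag{3}$$
for $v,w\in\operatorname{int}(\mathbb L)$ and $\operatorname{Re}s\ge0$.

## 3. Problem Formulation

We always work under the following assumption.

**Assumption 1.** The matrices $B_u$ and $B_d$ have full column rank, and $\mathcal P^+\neq\emptyset$.

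**Objective 1.** Decide from $(A,B_u,B_d,C,D)$ whether $\mathcal P^+$ is convex and, if so, describe it by convex constraints on $K$.

### 3.1 Multi-Input Systems

**Theorem 3.** *Let $m\ge2$. Then $\mathcal P^+$ is convex if and only if*
$$\operatorname{im}B_u\subseteq B_d\ker(D+D^\top). \tag{4}$$
*If (4) fails, there are two gains in $\mathcal P^+$ at whose midpoint $A_K$ has an eigenvalue with positive real part.*

*Proof.* If $B_u=B_dVE$, then $PB_dV=C^\top V$ gives $PB_uK=C^\top VEK$. With this substitution, (2) is a linear matrix inequality (LMI) in $(K,P,N)$, so $\mathcal P^+$ is convex.

If (4) fails, choose $\theta$ with $\theta^\top B_dV=0$ and $\theta^\top B_u\ne0$. Let $P_0$ be a certificate of a gain $K_0$. By Lemma 1, so is $P_1=P_0-\varepsilon\theta\theta^\top$ for small $\varepsilon>0$. For skew-symmetric $\Sigma$, adding $t\Sigma B_u^\top P_i$ to $K_0$ does not change (2) with $P=P_i$ (Gießler and Hohmann, 2026, Lemma 3). Every matrix $\tilde P=P_0-\rho\theta\theta^\top$ is a linear combination of $P_0$ and $P_1$. Hence
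$$K_t=K_0+t\Sigma B_u^\top\tilde P$$
is the midpoint of two gains in $\mathcal P^+$ for all real $t$ and $\rho$.

For large $\rho$, the matrix $H=B_u^\top\tilde PB_u$ has an eigenvalue $h_-<0$. It is positive definite on $\ker(\theta^\top B_u)\ne\{0\}$, so it also has an eigenvalue $h_+>0$. With corresponding unit eigenvectors $v$ and $w$, take $\Sigma=vw^\top-wv^\top$. Then $\Sigma H$, and thus $-B_u\Sigma B_u^\top\tilde P$, has the real eigenvalues $\pm\sqrt{-h_+h_-}$. Since $A_{K_t}/t$ converges to the latter matrix, $A_{K_t}$ has an eigenvalue with positive real part for large $t$. ∎

### 3.2 Conditions for Single-Input Systems

For $m=1$, no skew-symmetric directions exist, and the answer depends on $A$.

**Assumption 2.** It holds that $m=1$ and $D=0$. The pair $(A,[B_u\ B_d])$ is controllable, and $C(sI-A)^{-1}B_u\not\equiv0$.

The last two requirements hold if $(A_K,B_d,C)$ is minimal for one gain $K$. Thus, they follow from the standing assumption of Gießler et al. (2026). Let $r=n-p$ and
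$$\Phi(s)=\begin{bmatrix}0&A-sI&B_u&B_d\\ A^\top+sI&0&0&C^\top\\ B_u^\top&0&0&0\\ B_d^\top&C&0&0\end{bmatrix}.$$
The convex cases will turn out to be the following.

**(a)** There is a nonzero triple $(x,u,d)$ with
$$Ax+B_uu+B_dd=0,\qquad x\in\operatorname{im}B_d,\qquad d^\top Cx\le0. \tag{5}$$

**(b)** Either $r\le1$, or $\dim\ker\Phi(s)=r$ for some $s>0$.

**(c)** $r=2$, $CB_u=0$, $\det\Phi(0)=0$, and $\operatorname{rank}[B_u\ B_d\ AB_d]=p+1$.

Condition (a) asks for an equilibrium in the port subspace that absorbs no power. The matching condition (4) is its special case $x=0$.

## 4. Classification of Single-Input Systems

We proceed in three steps. First, gains are represented by rational functions on the unit disc. Second, each of (a)–(c) is shown to yield a convex description. Third, nonconvexity is established in all remaining cases. Assumption 2 holds in Sections 4.1–4.3 unless stated otherwise.

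### 4.1 Normal Form

Fix $T\in\mathbb R^{r\times n}$ with $\ker T=\operatorname{im}B_d$. Any certificate gives $CB_d=B_d^\top PB_d\succ0$. The symmetric solutions of $PB_d=C^\top$ are therefore
$$P=C^\top(CB_d)^{-1}C+T^\top XT,\qquad X=X^\top,$$
and $P\succ0$ is equivalent to $X\succ0$. We call $X$ a certificate if $P$ is one.

For $\xi=(x,u)\in\mathbb R^{n+1}$, define the linear maps
$$z=Tx,\quad \dot z=T(Ax+B_uu),\quad a=\frac{z-\dot z}{\sqrt2},\quad b=\frac{z+\dot z}{\sqrt2},$$
and the quadratic form
$$\Lambda_X(\xi)=-2x^\top P(Ax+B_uu)=\Lambda_0(\xi)+a^\top Xa-b^\top Xb. \tag{6}$$
Let $\hat{\mathcal P}$ be the set of row vectors $k$ such that $\Lambda_X$ is positive definite on $\ker k$ for some $X\succ0$. Since $\Lambda_X$ vanishes at $(x,u)=(0,1)$,
$$\hat{\mathcal P}=\{t[K\ \ 1]\mid t\ne0,\ K\in\mathcal P^+\}.$$

For real $s$, let $\mathcal V_s=\{\xi\mid\dot z=sz\}$. These are the vectors with $sx=Ax+B_uu+B_dd$ for some, necessarily unique, $d$. Controllability gives $\dim\mathcal V_s=p+1$. In particular, $a$ has kernel $\mathcal V_1$ and is onto $\mathbb R^r$.

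Multiplying $(A,B_u)$ by a positive number affects neither $\mathcal P^+$ nor (a)–(c). We may thus assume that $I-A$ is invertible and $C(I-A)^{-1}B_u\neq0$.

**Lemma 4.** *There are a matrix $X_*\succeq0$, linear coordinates $(a,\eta)\in\mathbb R^r\times\mathbb R^{p+1}$, and a controllable pair $(F,G)$ such that*
$$b=Fa+G\eta,\qquad\Lambda_{X_*}=-q(\eta). \tag{7}$$
*Every certificate satisfies $X\succ X_*$. For every real $\kappa$ with $q(\kappa)>0$, the linear form $\kappa^\top\eta$ belongs to $\operatorname{cl}(\hat{\mathcal P})$.*

*Proof.* Fix $K_0$ with certificate $X_0$, and let $0\preceq X\preceq X_0$. The vector $\xi_-=((I-A)^{-1}B_u,1)$ lies in $\mathcal V_1$ and has $\Lambda_X(\xi_-)=-2x^\top Px<0$, because $Cx\ne0$. On $\mathcal U=\mathcal V_1\cap\ker[K_0\ 1]$, we have $\Lambda_X\succeq\Lambda_{X_0}\succ0$. Thus $\mathcal V_1=\mathbb R\xi_-\oplus\mathcal U$, and the restriction of $\Lambda_X$ to $\mathcal V_1$ has $p$ positive eigenvalues and one negative eigenvalue.

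The Schur complement of this restriction is $a^\top(X-\mathcal R(X))a$, where
$$a^\top\mathcal R(X)a=\min_{t\in\mathbb R}\max_{v\in\mathcal U}\,\bigl(b^\top Xb-\Lambda_0\bigr)(\xi+t\xi_-+v).$$
The map $\mathcal R$ is continuous and order-preserving. Since $\Lambda_{X_0}$ has $n$ positive eigenvalues, $\mathcal R(X_0)\prec X_0$. The form $\Lambda_0$ vanishes on the subspace $Cx=0$, so it has at most $p$ positive eigenvalues. Hence $\mathcal R(0)\succeq0$.

Set $X_{j+1}=\frac12(X_j+\mathcal R(X_j))$. By induction,
$$0\prec X_{j+1}\prec X_j,\qquad\mathcal R(X_{j+1})\preceq\mathcal R(X_j)\prec X_{j+1}.$$
The limit satisfies $X_*=\mathcal R(X_*)$. Consequently, the kernel of $\Lambda_{X_*}$ is a complement of $\mathcal V_1$, which yields (7).

Suppose that $\vartheta^\top F=\mu\vartheta^\top$ and $\vartheta^\top G=0$. Then $\vartheta^\top((1-\mu)z+(1+\mu)\dot z)$ vanishes identically. For $\mu=-1$, this gives $\vartheta=0$. For $\mu\neq-1$, the same follows from the Hautus test for $(A,[B_u\ B_d])$ applied to $\vartheta^\top T$. Thus $(F,G)$ is controllable.

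If a certificate has $\Delta=X-X_*\succeq0$, then $\Lambda_X\le\|\eta_+\|^2+a^\top\Delta a$. As $\Lambda_X$ has $n=p+r$ positive eigenvalues, $\Delta\succ0$. The property $X\succ X_*$ is therefore open and closed on the connected set of certificates, and it holds at $X_0$.

Finally, let $v\in\mathcal V_1$ have $\eta=J\kappa$. For large $j$, we have $\Lambda_{X_j}(v)<0$. Since $\Lambda_{X_j}$ has $n$ positive eigenvalues, it is positive definite on the kernel of $k_j=-\Lambda_{X_j}(v,\cdot)$. Hence $k_j\in\hat{\mathcal P}$, and $k_j\to\kappa^\top\eta$. ∎

We identify the linear form $k=c^\top a+\kappa^\top\eta$ with the rational function
$$k(\lambda)=\kappa+\lambda G^\top(I-\lambda F^\top)^{-1}c\in\mathbb C^{p+1}. \tag{8}$$
With $\tau(\lambda)=\det(I-\lambda F)$, the product $\tau k$ is a polynomial.

**Lemma 5.** *It holds that $k\in\hat{\mathcal P}$ if and only if $q(\tau k)>0$ on the closed unit disc. It suffices that this inequality holds on the unit circle and that $\tau k_0$ has no zero in the open disc.*

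*Proof.* Both conditions imply $\kappa_0\ne0$. For the first, note that $\Lambda_X<0$ at $(a,\eta)=(0,e_0)$ whenever $X\succ X_*$. Solving $k\xi=0$ for $\eta_0$ turns (7) into a discrete-time system with state $a$, next state $b$, input $\eta_+$, and output $\eta_0$.

By (6), Lemma 4, and Lemma 2 with $\Delta=X-X_*$, we have $k\in\hat{\mathcal P}$ exactly if this system is Schur stable with norm less than one. Its state matrix $F_k$ satisfies $\det(I-\lambda F_k)=\tau k_0/\kappa_0$. Its transfer function in the delay variable $\lambda$ is $-k_+^\top/k_0$. The maximum principle gives both claims. ∎

Let $\Gamma=\{k\in\hat{\mathcal P}\mid\kappa_0>0\}$. As $\mathcal P^+$ is connected, $\Gamma$ is, up to one overall sign, the open cone $\{t[K\ 1]\mid t>0,\ K\in\mathcal P^+\}$. Thus $\Gamma$ is convex if and only if $\mathcal P^+$ is, and $\operatorname{cl}(\Gamma)$ is convex if $\operatorname{cl}(\mathcal P^+)$ is. Lemmas 4 and 5 have three further consequences.

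- The constant functions in $\mathbb L$ belong to $\operatorname{cl}(\Gamma)$. Every $k\in\operatorname{cl}(\Gamma)$ satisfies $q(\tau k)\ge0$ on the closed disc.
- Approximating $e_0$ from within $\Gamma$ shows, by Hurwitz's theorem, that $\tau$ has no zero in the open disc. Hence the spectral radius of $F$ is at most one.
- For $k\in\Gamma$, continuity gives $\tau k\in\operatorname{int}(\mathbb L)$ on $[-1,1]$.

From now on, $s=(1-\lambda)/(1+\lambda)$, which maps the disc to the right half-plane. Suppose that $1$ is a simple eigenvalue of $F$ with left eigenvector $\vartheta$. Then $(\tau k)(1)$ is always a multiple of $\ell=G^\top\vartheta$, so we can choose the sign of $\vartheta$ such that $\ell\in\operatorname{int}(\mathbb L)$. The function $\ell/s$ is of the form (8). Likewise, a simple eigenvalue $-1$ provides $\ell'\in\operatorname{int}(\mathbb L)$ such that $s\ell'$ is of the form (8).

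**Lemma 6.** *Condition (a) is equivalent to $\ker G\cap\mathbb L\ne\{0\}$. For $r\ge2$, condition (b) is equivalent to $F=fI$ with $|f|<1$. Condition (c) holds if and only if $r=2$, $F$ has the eigenvalues $\pm1$, and $\operatorname{rank}G=1$.*

*Proof.* For $\xi\in\mathcal V_s$ and $\xi'\in\mathcal V_{-s}$, the identity $PB_d=C^\top$ gives
$$d^\top Cx'+d'^\top Cx=\Lambda_{X_*}(\xi,\xi')=-[\eta,\eta']. \tag{9}$$
The first two requirements in (5) say $z=\dot z=0$, that is, $a=0$ and $G\eta=0$. By (9), the third says $q(\eta)\ge0$. This proves the first claim. Counting the dimension of $\{z=\dot z=0\}$ also gives $\operatorname{rank}G=\operatorname{rank}[B_u\ B_d\ AB_d]-p$.

Since $[A+sI\ \ B_u\ \ B_d]$ has full row rank, $\ker\Phi(s)$ is isomorphic to the space of those $\xi\in\mathcal V_s$ for which (9) vanishes for all $\xi'\in\mathcal V_{-s}$. For $s>0$, the map $\eta$ is bijective on $\mathcal V_s=\{a=\lambda b\}$. Its kernel on $\mathcal V_{-s}=\{b=\lambda a\}$ is isomorphic to $\ker(F-\lambda I)$. Hence $\dim\ker\Phi(s)=\dim\ker(F-\lambda I)$, which proves the second claim.

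In the same way, $\Phi(0)$ is singular exactly if $\eta$ is not injective on $\mathcal V_0$, that is, if $1$ is an eigenvalue of $F$. Similarly, $-1$ is an eigenvalue exactly if $\Lambda_{X_*}$ is degenerate on the $(p+1)$-dimensional space $\{b=-a\}=\{z=0\}$. For $x=B_dv$, every $\Lambda_X$ equals $-2v^\top(CAB_dv+CB_uu)$. This form is degenerate if $CB_u=0$. Otherwise, it takes negative values and is positive definite on a hyperplane, so it is nondegenerate. ∎

### 4.2 Exact Convex Descriptions

**Proposition 7.** *Let $m=1$ and $D=0$; the rest of Assumption 2 is not needed. Under (a), $\mathcal P^+$ is convex and is described by the LMI (10) below.*

*Proof.* Let $\xi^\circ$ solve (5), so that $a=b=0$ there. Then $w=\Lambda_X(\xi^\circ,\cdot)$ and $\rho=-\Lambda_X(\xi^\circ)=-2d^\top Cx\ge0$ do not depend on $X$. Put $k=[K\ 1]$. The affine function $t_K=k\xi^\circ$ has no zero on the connected set $\mathcal P^+$, and we choose the sign of $\xi^\circ$ to make it positive there.

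Let the columns of $\Xi$ be a basis of a complement of $\xi^\circ$. For $t_K>0$, the columns of $\Xi-\xi^\circ k\Xi/t_K$ are a basis of $\ker k$. Evaluate $t_K\Lambda_X$ in this basis and set $Y=t_KX$. By the Schur complement, $K\in\mathcal P^+$ exactly if some $Y\succ0$ satisfies
$$\begin{bmatrix}\Xi^\top(t_K\Lambda_0+a^\top Ya-b^\top Yb-w^\top k-k^\top w)\Xi&\sqrt\rho\,\Xi^\top k^\top\\ \sqrt\rho\,k\Xi&t_K\end{bmatrix}\succ0, \tag{10}$$
where $a$ and $b$ are read as matrices. This is an LMI in $(K,Y)$. ∎

**Proposition 8.** *Under (b), $\mathcal P^+$ is described by two second-order cone constraints. Under (c), it is described by one such constraint and two linear inequalities.*

*Proof.* Under (b), $\tau k$ is the product of a fixed scalar polynomial without zeros in the closed disc and a real affine function $h(\lambda)$. Here, $h$ depends linearly on $k$ and $h(0)=\kappa$. We have
$$h(\lambda)=\tfrac12(1+\lambda)\bigl(h(1)+s\,h(-1)\bigr).$$
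By (3) and Lemma 5, $k\in\Gamma$ is equivalent to $h(\pm1)\in\operatorname{int}(\mathbb L)$.

Under (c), we may take $\ell'=\ell$. Then $k=v+\sigma(s)\ell$ with $\sigma(s)=\delta/s+\delta's$, where $(v,\delta,\delta')$ are linear coordinates of $k$. If $k\in\Gamma$, evaluating $\tau k$ at $\pm1$ gives $\delta,\delta'>0$. Then $\sigma$ takes every nonnegative real value in the closed right half-plane. Thus $q(v+t\ell)>0$ for all $t\ge0$, and $v\in\operatorname{int}(\mathbb L)$. Conversely, these three constraints imply $k\in\Gamma$ by (3), since $\operatorname{Re}\sigma\ge0$. ∎

### 4.3 Necessity

The obstructions to convexity are found near the constant functions $\nu\in\mathcal N$, where the inequality of Lemma 5 is tight at every frequency. For $\lambda=e^{i\theta}$ and $t=\cos\theta$, write
$$\phi_h(t)=\operatorname{Re}[\nu,h(\lambda)].$$
Let $\Pi$ be the spectral projection of $F$ for the eigenvalues in the open disc.

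**Lemma 9.** *Let $\nu\in\mathcal N$, and let $\mathcal Z$ be the smallest $F$-invariant subspace containing $g=\Pi GJ\nu$. Put $j=\dim\mathcal Z$ and $\pi(\lambda)=\det(I-\lambda F|_{\mathcal Z})$. For every real polynomial $\psi$ of degree at most $j$, there is a function $h$ of the form (8), without poles in the closed disc, such that $\phi_h=\psi(t)/|\pi(\lambda)|^2$.*

*Proof.* Restrict (8) to $c\in\operatorname{im}\Pi^\top$. The functions $[\nu,h]=[\nu,\kappa]+\lambda c^\top(I-\lambda F)^{-1}g$ then form a space of dimension $j+1$. Each is a real polynomial of degree at most $j$ divided by $\pi$, so its real part on the circle has the stated form. These functions are analytic on the closed disc and real at $0$, so they are determined by their real parts on the circle. Comparing dimensions proves the claim. ∎

**Proposition 10.** *If $\operatorname{cl}(\Gamma)$ is convex, $F$ is Schur stable, and (a) fails, then $F$ is a multiple of the identity.*

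*Proof.* By Lemma 6, the compact convex set $\mathcal B=\{G(1,w)\mid\|w\|\le1\}$ does not contain $0$. It therefore generates a closed pointed cone $\mathcal T=G\mathbb L$. Fix $\nu\in\mathcal N$, and put
$$g=GJ\nu,\qquad E_t=I-2tF+F^2,\qquad\Omega_t=(I-F^2)E_t^{-1}.$$
On the circle, $\lambda(I-\lambda F)^{-1}=(\lambda I-F)E_t^{-1}$. Hence a function $h$ with coefficients $(c,\kappa)$ satisfies
$$\operatorname{Im}h(\lambda)=\sin\theta\;G^\top E_t^{-\top}c,\qquad\phi_h'(t)=c^\top E_t^{-1}\Omega_tg. \tag{11}$$

*Step 1: $\Omega_tg\in\mathcal T\cup(-\mathcal T)$ for $|t|<1$.* Suppose this fails at $t_0=\operatorname{Re}\lambda_0$, where $|\lambda_0|=1$. The line spanned by $\Omega_{t_0}g$ then misses $\mathcal B$. Strict separation yields $\vartheta$ with $\vartheta^\top\Omega_{t_0}g=0$ and $G^\top\vartheta\in\operatorname{int}(\mathbb L)$.

Define $h^{1}$ by $c=E_{t_0}^\top\vartheta$, with $\kappa$ chosen such that $\operatorname{Re}h^{1}(\lambda_0)=0$. By (11),
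$$\phi_{h^{1}}(t_0)=\phi_{h^{1}}'(t_0)=0,\qquad\gamma:=q(h^{1}(\lambda_0))>0.$$
The vector $g\in\mathcal T$ is not an eigenvector of $F$, since $\Omega_{t_0}g$ is not a multiple of it. Lemma 9 therefore provides $h^{0}$ with $\phi_{h^{0}}=\beta(t-t_0)^2/|\pi|^2$. For large $\beta$, both functions $h^\pm=h^{0}\pm h^{1}$ satisfy $\phi_{h^\pm}\ge(t-t_0)^2$ on $[-1,1]$. Set
$$k^\pm=\nu+\varepsilon h^\pm+\tfrac{\varepsilon^2}{2}\bigl(\tfrac\gamma2-q(h^\pm(\lambda_0))\bigr)e_0.$$
Uniformly on the circle,
$$q(k^\pm)=2\varepsilon\phi_{h^\pm}+\varepsilon^2\bigl(\tfrac\gamma2+q(h^\pm(\lambda))-q(h^\pm(\lambda_0))\bigr)+O(\varepsilon^3).$$
Since $q(h^\pm(\lambda))$ is a smooth function of $t\in[-1,1]$, there is a constant $L$ with
$$q(k^\pm)\ge2\varepsilon(t-t_0)^2-L\varepsilon^2|t-t_0|+\tfrac\gamma2\varepsilon^2-L\varepsilon^3\ge\tfrac\gamma2\varepsilon^2-O(\varepsilon^3).$$
Also, $k_0^\pm=1+O(\varepsilon)$ on the disc. Hence $k^\pm\in\Gamma$ for small $\varepsilon>0$. At $\lambda_0$, however, the parallelogram law gives
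$$q\bigl(\tfrac12(k^++k^-)\bigr)=-\tfrac\gamma2\varepsilon^2+O(\varepsilon^3)<0.$$
This contradicts the convexity of $\operatorname{cl}(\Gamma)$.

*Step 2: extreme rays of $\mathcal T$ consist of eigenvectors.* Every extreme ray is spanned by some $g=GJ\nu$ with $\nu\in\mathcal N$. The continuous curve $\Omega_tg$ avoids $0$, so by Step 1 it stays in one of the cones $\pm\mathcal T$. The matrix $\Omega_t$ is the Poisson kernel
$$\Omega_{\cos\theta}=I+2\sum_{j\ge1}F^j\cos j\theta.$$
The mean of the curve over $\theta\in(0,\pi)$ is thus $g$, so the curve lies in $\mathcal T$. By extremality, its integral over each subinterval is a multiple of $g$. The same then holds for the curve itself and for its Fourier coefficient $Fg$.

*Step 3: the eigenvalues agree.* By Step 2, $\operatorname{im}G$ is $F$-invariant, and controllability gives $\operatorname{im}G=\mathbb R^r$. Separating $0$ from $\mathcal B$ shows that $\operatorname{im}G^\top$ meets $\operatorname{int}(\mathbb L)$. Hence the dual cone $\{\vartheta\mid G^\top\vartheta\in\mathbb L\}$, and therefore $\mathcal T$, is linearly isomorphic to the Lorentz cone in $\mathbb R^r$.

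For $r\ge3$, the extreme rays form a connected set. The eigenvalue is continuous on this set and takes finitely many values, so $F$ is scalar. For $r=1$, there is nothing to prove.

For $r=2$, the extreme rays of the dual cone are spanned by left eigenvectors $\vartheta_1,\vartheta_2$ with eigenvalues $f_1,f_2\in(-1,1)$. The vectors $\ell_j=G^\top\vartheta_j\in\mathbb L$ satisfy $q(\ell_j)=0$ and $[\ell_1,\ell_2]>0$. For $|\beta|<1$ and $\varepsilon_1,\varepsilon_2>0$, the function
$$(1+\beta\lambda)\Bigl(\frac{\varepsilon_1\ell_1}{1-f_1\lambda}+\frac{\varepsilon_2\ell_2}{1-f_2\lambda}\Bigr)$$
belongs to $\Gamma$, because $\operatorname{Re}\bigl((1-f_1\lambda)(1-f_2\bar\lambda)\bigr)>0$ on the closed disc. Passing to limits and adding, the convex cone $\operatorname{cl}(\Gamma)$ contains
$$k=\frac{(1+\lambda)\ell_1}{1-f_1\lambda}+\frac{(1-\lambda)\ell_2}{1-f_2\lambda}.$$
At $\lambda=i$, we obtain $0\le q(\tau k)=4[\ell_1,\ell_2](f_2-f_1)$. Exchanging the indices gives $f_1=f_2$. ∎

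**Proposition 11.** *If $\operatorname{cl}(\Gamma)$ is convex, $r\ge2$, and $F$ has an eigenvalue on the unit circle, then (c) holds.*

*Proof.* For $k\in\Gamma$ and $\nu\in\mathcal N$, convexity gives $\nu+\varepsilon k\in\operatorname{cl}(\Gamma)$. Expanding $q(\nu+\varepsilon k)\ge0$ as $\varepsilon\downarrow0$ shows that
$$\operatorname{Re}k(\lambda)\in\mathbb L\qquad\text{whenever }|\lambda|\le1\text{ and }\tau(\lambda)\ne0. \tag{12}$$

*Step 1: eigenvalues on the circle are simple and real.* By (12), $k_0$ has nonnegative real part in the disc. Since $\tau k_0$ has no zero on the circle, each root $\lambda_1$ of $\tau$ there is a pole of $k_0$ of the same multiplicity. It is therefore simple.

Let $v$ be the corresponding eigenvector of $F$. The limit of $(1-\lambda/\lambda_1)k_0$ at $\lambda_1$ is a fixed multiple of $c^\top v$, and it is positive for every $k$ in the open set $\Gamma$. This is impossible for nonreal $\lambda_1$, because $c\mapsto c^\top v$ then maps $\mathbb R^r$ onto $\mathbb C$.

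Replacing $(F,G,\lambda)$ by $(-F,-G,-\lambda)$ if necessary, we may assume that $1$ is an eigenvalue. Put $\ell'=0$ if $-1$ is not an eigenvalue.

*Step 2: no eigenvalue lies in the open disc.* Otherwise, controllability provides $\nu\in\mathcal N$ with $\Pi GJ\nu\ne0$. Lemma 9 gives $h$ with $\phi_h=(1-t)/|\pi|^2$. Subtracting the constant $h(1)$ does not change $\phi_h$, so we may assume $h(1)=0$.

On the circle, write $s=i\omega$ and $w=|\omega|/\sqrt{1+\omega^2}$. Then $1-t=2w^2$ and $\|h\|=O(w)$. Consider $k^\circ=\nu+\rho h+\ell/s$. For small $\rho>0$ and constants $\alpha,L>0$ independent of $\rho$,
$$q(k^\circ)\ge\alpha\rho w^2-L\rho\frac{w}{|\omega|}+\frac{q(\ell)}{\omega^2}.$$
For small $\rho$, the right-hand side is a positive definite form in $(w,1/|\omega|)$. Hence $\inf_{\omega\ne0}q(k^\circ)>0$.

Let $k=k^\circ+\delta s\ell'$ with $\delta>0$. Since $\omega\operatorname{Im}k^\circ$ is bounded, $q(k)\ge q(k^\circ)-O(\delta)$ uniformly in $\omega$. For small $\delta$, the infimum of $q(k)$ is thus positive as well. At the roots of $\tau$ on the circle, $\tau k$ is a nonzero multiple of $\ell$ or $\ell'$. In the open disc, $\operatorname{Re}k_0\ge1-O(\rho)>0$. Therefore $k\in\Gamma$ by Lemma 5.

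By openness, $k-\varepsilon e_0\in\Gamma$ for small $\varepsilon>0$. As $\omega\to0$, its real part tends to $\nu-\varepsilon e_0\notin\mathbb L$, which contradicts (12).

*Step 3: $G$ has rank one.* We now have $r=2$ with eigenvalues $\pm1$. For $v\in\operatorname{int}(\mathbb L)$ and $\delta,\delta'>0$, the function $k=v+\delta\ell/s+\delta's\ell'$ has $\operatorname{Re}k_0>0$ in the disc. On the circle,
$$q(k)=q(v)+q(\delta'\omega\ell'-\delta\ell/\omega)\ge q(v)-2\delta\delta'[\ell,\ell'].$$
So $k\in\Gamma$ whenever the right-hand side is positive. Hence $\operatorname{cl}(\Gamma)$ contains $\ell/s$, $s\ell'$, and their sum, and $q(\omega\ell'-\ell/\omega)\ge0$ for all $\omega>0$. Choose $\omega$ such that the zeroth component of this vector vanishes. The whole vector then vanishes, so $\ell$ and $\ell'$ are parallel. Since they span $\operatorname{im}G^\top$, Lemma 6 yields (c). ∎

### 4.4 Classification and Vertex Test

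**Theorem 12.** *Under Assumptions 1 and 2, $\mathcal P^+$ is convex if and only if at least one of (a), (b), (c) holds. Otherwise, $\mathcal P$ and its closure are nonconvex as well.*

*Proof.* Sufficiency is given by Propositions 7 and 8. Conversely, let $\operatorname{cl}(\mathcal P^+)=\operatorname{cl}(\mathcal P)$ be convex, let $r\ge2$, and suppose that (a) fails. If $F$ is Schur stable, Proposition 10 and Lemma 6 give (b). Otherwise, Proposition 11 gives (c). ∎

**Corollary 13.** *Under Assumptions 1 and 2, let $n\ge2p+2$. Then $\mathcal P^+$ is convex if and only if (a) holds. In particular, it is nonconvex if $[B_u\ B_d\ AB_d]$ has full column rank. For $p=1$ and $n\ge4$, it is convex if and only if*
$$B_d\in\operatorname{im}B_u\qquad\text{or}\qquad(A-\gamma I)B_d\in\operatorname{im}B_u\ \text{ for some }\gamma\ge0.$$

*Proof.* Since $\dim\ker\Phi(s)\le p+1<r$ and $r\ge3$, conditions (b) and (c) fail. For $p=1$, normalize (5) to $x=0$ or $x=B_d$, and in the latter case put $\gamma=-d$. ∎

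The single-input result also has a consequence for several inputs. A set of gains is *rank-one convex* if it contains the segment between any two of its points whose difference has rank one. Such a set contains every axis-parallel cube whose vertices it contains, because the entries can be varied one at a time.

**Theorem 14.** *Let $D=0$ and $m\ge1$. If there is an $m$-dimensional subspace of triples satisfying (5), then $\mathcal P^+$ is rank-one convex. The converse holds if $n\ge2p+2$ and $(A_K,B_d,C)$ is minimal for some $K$.*

*Proof.* Let $\mathcal E$ be the space of equilibria $(x,u,d)$ with $x\in\operatorname{im}B_d$. For $K\in\mathcal P^+$, define $R_K(x,u,d)=Kx+u$ on $\mathcal E$. The form $d^\top Cx$ is positive definite on $\ker R_K$, where it equals $-x^\top PA_Kx$.

For $v\neq0$, the set $\{\hat K\in\mathbb R^{1\times n}\mid K+v\hat K\in\mathcal P^+\}$ is the strict passivity region of the single-input system $(A_K,B_uv,B_d,C)$. Rank-one convexity means that all these sets are convex. For this system, (a) says that $R_K$ maps some solution of (5) to $v$.

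If the subspace exists, $R_K$ is injective on it and thus onto $\mathbb R^m$. Proposition 7 then applies for all $K$ and $v$.

For the converse, minimality holds for generic $K$, hence for some $K\in\mathcal P^+$. By Corollary 13, every $v$ is the image of a solution of (5). Let $\mathcal E_1$ be the orthogonal complement of $\ker R_K$ in $\mathcal E$ with respect to the form $d^\top Cx$. Projecting onto $\mathcal E_1$ preserves $R_K$ and does not increase the form. Hence $R_K$ maps $\mathcal E_1$ bijectively onto $\mathbb R^m$, and all of $\mathcal E_1$ satisfies (5). ∎

**Remark 1.** In the convex cases of Theorems 3 and 12, the gain is itself a decision variable of the LMIs. No inner approximation is needed, and linear restrictions on $K$, such as sparsity or output feedback, can be added without conservatism. The LQR cost remains nonconvex in general, and we make no claim about its global minimization.

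## 5. Examples

### 5.1 Second-Order Systems

Both simulation examples of Gießler et al. (2026) have $n=2$ and $m=p=1$, so they satisfy (b). The cone $\mathbb L$ is polyhedral for $p=1$, so Proposition 8 explains their polygons. Regarded as one system with two inputs and a full gain matrix, the same pair violates (4). Its joint passivity region is therefore nonconvex.

Those authors leave open why some squares next to the line $K_1=0$ fail their test in the first example. On this line, the $(1,1)$ entry of $A_K^\top P+PA_K$ is zero. Semidefiniteness then forces $P_{11}=1/(5+3K_2)$. No square with an edge on the line has a common storage function, however small it is. By convexity, its interior nevertheless lies in $\mathcal P^+$ whenever its vertices lie in $\mathcal P$.

### 5.2 Independence of the Three Conditions

Each of the following systems has $m=p=1$ and state $(y,z)$. We write the closed-loop transfer function as $1/(s+Y(s))$. By the strict KYP lemma, $K\in\mathcal P^+$ exactly if the uncancelled denominator of $Y$ is Hurwitz and $\operatorname{Re}Y>0$ on the imaginary axis, including infinity.

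*Only (a).* Let $\dot y=\gamma y+u+d$ and $\dot z=A_2z+B_2u$, where $A_2$ is Hurwitz of order at least three and $(A_2,B_2)$ is controllable. Sufficiently large negative feedback of $y$ is strictly passivating. By Corollary 13, $\mathcal P^+$ is convex if and only if $\gamma\ge0$. Damping the open-loop port mode thus destroys convexity.

*Only (b).* Let $\dot y=u+d$, $\dot z_1=z_2+u$, and $\dot z_2=z_1+y$. Here $\dim\ker\Phi(1)=2$ and
$$Y=\frac{K_1s^2+K_3s+K_2-K_1}{s^2+K_2s+K_3-1}.$$
The numerator of $\operatorname{Re}Y(i\omega)$ is $(\omega^2+1)\bigl(K_1\omega^2+(K_2-K_1)(K_3-1)\bigr)$. Hence $\mathcal P^+=\{K\mid K_2>K_1>0,\ K_3>1\}$.

*Only (c).* Let $\dot y=-y+z_2+d$, $\dot z_1=z_2$, and $\dot z_2=u$. Then $Y=1+K_1s/(s^2+K_3s+K_2)$, and $\mathcal P^+=\{K\mid K_2>0,\ K_3>0,\ K_1+K_3>0\}$.

## 6. Conclusion and Outlook

A nonempty strict passivity region of a multi-input system is convex precisely under the matching condition (4). Under Assumption 2, a single-input region is convex precisely in the cases (a)–(c), and only (a) remains once $n\ge2p+2$. The polygons seen in second-order examples are therefore a low-dimensional phenomenon. Two questions remain open: convexity for single-input systems with feedthrough, and a necessary and sufficient condition for rank-one convexity of multi-input systems with $n\le2p+1$.

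## References

Başar, T. and Bernhard, P. (1995). *$H^\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser, 2nd edition.

Byrnes, C.I., Georgiou, T.T., and Lindquist, A. (2001). A generalized entropy criterion for Nevanlinna–Pick interpolation with degree constraint. *IEEE Trans. Autom. Control*, 46.

Doyle, J.C., Glover, K., Khargonekar, P.P., and Francis, B.A. (1989). State-space solutions to standard $H_2$ and $H_\infty$ control problems. *IEEE Trans. Autom. Control*, 34.

Gahinet, P. and Apkarian, P. (1994). A linear matrix inequality approach to $H_\infty$ control. *Int. J. Robust Nonlinear Control*, 4.

Gießler, A. and Hohmann, S. (2026). A lifted Hessian–Riemannian gradient flow for LQR synthesis under passivity constraints. arXiv:2611.20757.

Gießler, A., Jané-Soneira, P., and Hohmann, S. (2026). Towards optimal passive feedback control of LTI systems under LQR performance. arXiv:2604.14854.

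Henrion, D., Šebek, M., and Kučera, V. (2003). Positive polynomials and robust stabilization with fixed-order controllers. *IEEE Trans. Autom. Control*, 48.

Huang, C.H., Ioannou, P.A., Maroulas, J., and Safonov, M.G. (1999). Design of strictly positive real systems using constant output feedback. *IEEE Trans. Autom. Control*, 44.

Lee, D. (2026). When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification. arXiv:2612.42821.

Lessard, L. and Lall, S. (2016). Convexity of decentralized controller synthesis. *IEEE Trans. Autom. Control*, 61.

Sun, W., Khargonekar, P.P., and Shim, D. (1994). Solution to the positive real control problem for linear time-invariant systems. *IEEE Trans. Autom. Control*, 39.
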